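# Nonparametric cointegration with time variable and integrated response: rigidity and representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which long-run relations $y_t=F_t(x_t)+O_P(1)$ can hold when the response, like the regressor, is an integrated series. The functions $F_t$ need only be measurable, may change with time and may be learned from an infinite past. Throughout, the regressor has any fixed dimension and obeys a conditional local limit theorem, and the differences of both series are bounded in probability.

If the differences are strongly mixing, at any rate and stationary or not, every such relation reduces to a deterministic trend plus a linear function of $x_t$ plus an $O_P(1)$ error. A weaker dependence condition is necessary and sufficient for this reduction.

If the differences are stationary and ergodic, a zero–one law holds with no mixing or moment condition on the response. Either no rule predicts $y_t$ from $x_t$ to within a fixed distance with nonvanishing probability, or $y_t=M(t,x_t)+u_t$, where $u_t$ is stationary and $M$ is a predetermined random field with stationary increments. Such fields give genuinely nonlinear cointegration between I(1) series, whereas a nonrandom relation always implies linear cointegration. Consequences are drawn for fitted models of description length $o(n)$ and, under independent shocks, for pairs trading.

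Key words: Additive nonparametric models, balance, nonlinear cointegration, pairs trading, representation theorem, unit root process

JEL Classification Numbers: C14; C22; C32.

## 1 Introduction

This paper studies nonparametric long-run relations in which the response, as well as the regressor, is integrated. That is the usual situation in practice. Consumption and income, or the share prices of two competitors, are each found to have a unit root before a relation between them is sought. The linear relation of Engle and Granger [8] is often thought too restrictive, and a large literature replaces it by an unknown function. A nonlinear function of an integrated series, however, need not be integrated. One should therefore know how much freedom is left once the behaviour of the response is taken into account.

Estimation is well understood. Park and Phillips [18] treat parametric nonlinear regression, and Karlsen et al. [15] and Wang and Phillips [21] treat kernel regression. Dong and Linton [4] bring together a time variable, a stationary variable $z_t$ and an integrated variable $x_t$ in the model

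$$y_t=\beta(t/n)+g(z_t)+m(x_t)+e_t,\qquad t=1,\dots,n, \tag{1.1}$$

and Dong et al. [5] remove the additivity. In all these papers the equation is postulated, and the response inherits whatever properties it implies.

The application in [4] shows why this matters. Both log prices are judged there to have unit roots, and nonlinear cointegration is proposed as a better basis for pairs trading than linear cointegration. Yet with $m$ integrable the right side of (1.1) is bounded in probability. Only the extension in [4] by a linear term $\theta x_t$ allows $y_t$ to be integrated. It is natural to ask whether any other specification would do.

This is known as the problem of balance; see Granger [10] and the survey of nonlinear cointegration by Tjøstheim [20]. Granger and Hallman [11] and Corradi [3] examine particular classes of transformations of an integrated series. Berenguer-Rico and Gonzalo [2] compare the stochastic orders of the two sides of an equation. Escribano and Mira [9] allow nonlinear adjustment to a linear relation. The closest representation theorems are those of Duffy et al. [7] and Duffy and Mavroeidis [6], who derive nonlinear common trends within specified classes of vector autoregressions. The differences in those models are in general nonstationary. We know of no earlier result that starts from the dependence properties of the differences and describes all the relations compatible with them.

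We consider the general relation

$$y_t=F_t(x_t)+O_P(1),\qquad t\ge1, \tag{1.2}$$

where $x_t\in\mathbb R^d$ and the measurable functions $F_t$ may depend on everything known at date 0. No smoothness or growth condition is placed on $F_t$, and $x_t$ need not be recurrent. Our standing assumption is that the differences are tight and that $x_t$ satisfies a conditional local limit theorem. The findings are as follows.

1. If the differences are strongly mixing, (1.2) implies $y_t=\beta_t+\theta^\intercal x_t+O_P(1)$ with nonrandom $\beta_t$ and $\theta$. Stationarity is not needed. Thus the additive structure with a linear stochastic trend is forced. We identify the exact dependence condition for this.
2. If the differences are stationary and ergodic, a relation that holds with any nonvanishing probability implies an exact representation $y_t=M(t,x_t)+u_t$. Here $u_t$ is stationary and $M$ is a predetermined random field with stationary increments. Every continuous field with stationary ergodic increments occurs.
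3. In the same setting, linear cointegration follows if the relation is nonrandom. It also follows if the system is driven by independent shocks and $\Delta x_t$ is a linear process, however $\Delta y_t$ depends on the shocks.
4. When the representation in 2 fails, no function of $(t,x_t)$ chosen from $e^{o(n)}$ candidates leaves a nonvanishing fraction of residuals bounded. Under a density condition the same holds for functions of $(t,z_t,x_t)$.

Several tools come from ergodic theory. Schmidt [19] and Moore and Schmidt [17] characterize stationary sequences whose partial sums are tight, or tight after centring; see also Aizenman et al. [1]. This corresponds to (1.2) with nonrandom $F_t$ and no regressor. We adapt the technique, used in that literature, of averaging on a skew product. The field $M$ is related to the Mackey range of a cocycle [16], and our examples use the random-scenery construction of Kakutani [13] and Kalikow [14]. The first finding needs a different argument, based on a shortest interval on which linearity fails.

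Section 2 gives the assumptions and definitions, and Section 3 states the main results. Section 4 contains examples, Section 5 treats pairs trading and Section 6 concludes. Lemmas are in Appendix A and the remaining proofs are in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix and for the total variation norm of a signed measure. The law of a random variable is $\mathcal L(\cdot)$, and $\mathcal N$ denotes a normal law. A family is tight if it is bounded in probability uniformly in its indices.

## 2 Assumptions and definitions

Let $X_t=(x_t^\intercal,y_t)^\intercal\in\mathbb R^{d+1}$, $t\ge0$, be adapted to a complete filtration $\mathcal F_t$, and let $\Delta X_t=X_t-X_{t-1}$. Levels are measured from date 0, so that $X_0=0$. The $\sigma$-field $\mathcal F_0$ may contain an infinite history.

### 2.1 Assumptions

**Assumption A**

A.1 The family $\{\Delta X_t,\ t\ge1\}$ is tight.

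A.2 For some $\mu\in\mathbb R^d$ and positive definite $\Sigma$,

$$\delta(k):=\sup_{s\ge0}\mathbb E\big\|\mathcal L(x_{s+k}-x_s\mid\mathcal F_s)-\mathcal N(k\mu,k\Sigma)\big\|\to0\quad\text{as }k\to\infty .$$

Condition A.2 is a local limit theorem for the regressor alone. Lemma A.1 verifies it for the linear process

$$\Delta x_t=\mu+\sum_{j\ge0}\Psi_j\epsilon_{t-j},\qquad \sum_j j\|\Psi_j\|<\infty,\qquad \operatorname{rank}\sum_j\Psi_j=d. \tag{2.1}$$

Whenever we refer to (2.1), the $\epsilon_t$ are i.i.d. vectors with mean zero and identity covariance. Their characteristic function satisfies $|\varphi(v)|\le C\|v\|^{-\gamma}$ for some $\gamma>0$. The variables $\epsilon_s$, $s\le t$, are $\mathcal F_t$-measurable, and $\epsilon_{t+1}$ is independent of $\mathcal F_t$.

The condition $\int|v\varphi(v)|dv<\infty$ of [4] gives $\gamma=1/2$, because $\varphi$ is Lipschitz. The dimension of $\epsilon_t$ may exceed $d$, so feedback from the response is allowed.

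**Assumption B** There is an invertible, ergodic, measure-preserving map $T$ of the probability space such that $\Delta X_{t+1}=\Delta X_t\circ T$ and $\mathcal F_{t+1}=T^{-1}\mathcal F_t$.

This says that the differences and the information set are jointly stationary and ergodic. The leading case is $\mathcal F_t=\sigma(\Delta X_s,z_s:-\infty<s\le t)$ for a stationary ergodic sequence $(\Delta X_t,z_t)$. The following special case is common in econometrics.

**Assumption B\*** The map $T$ is the shift on an i.i.d. sequence $\{\zeta_t,\ t\in\mathbb Z\}$, and $\mathcal F_t=\sigma(\zeta_s:s\le t)$. The regressor satisfies (2.1) with $\epsilon_t$ a fixed function of $\zeta_t$. The difference $\Delta y_t$ is a fixed measurable function of $(\zeta_t,\zeta_{t-1},\dots)$.

Assumption B\* implies A and B. It allows $\Delta y_t$ to have long memory and no moments.

**Assumption C** As $\varepsilon\to0$,

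$$\rho(\varepsilon):=\sup_{\|\kappa\|\le\varepsilon}\ \sup_{0\le s<t}\ \mathbb E\Big|\mathbb E\big[e^{i\kappa^\intercal(X_t-X_s)}\mid\mathcal F_s\big]-\mathbb E e^{i\kappa^\intercal(X_t-X_s)}\Big|\to0 .$$

This says that the past has little effect on the coarse features of the distribution of future changes. It does not require stationarity. By Lemma A.2 it holds when the differences are tight and strongly mixing at any rate. It also holds when $X_t$ is a random walk plus a tight process, as in the Beveridge–Nelson decomposition.

The last assumption is used only when a stationary regressor enters nonadditively.

**Assumption D** The vector $z_t=z_0\circ T^t$ is $\mathcal F_t$-measurable. For some $p\ge1$, the law $\mathcal L(z_p,X_p\mid\mathcal F_0)$ is almost surely absolutely continuous with respect to a fixed $\sigma$-finite measure.

If $\Delta X_1$ has a conditional density, this permits $z_t=\Delta x_t$.

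### 2.2 Two notions of cointegration

A *rule* is a real random function $F(a)$, $a\in\mathbb R^d$, that is $\mathcal F_0\otimes\mathcal B(\mathbb R^d)$-measurable. Nonrandom measurable functions are rules, and so are estimators computed from data up to date 0.

**Definition 2.1** The series $y$ is *predictively cointegrated* with $x$ if there are rules $F_t$ such that $\{y_t-F_t(x_t)\}$ is tight. Under Assumption B, it is *linearly cointegrated* with $x$ if

$$y_t=ct+\theta^\intercal x_t+u_t-u_0 \tag{2.2}$$

for constants $c,\theta$ and a stationary sequence $u_t=u_0\circ T^t$.

Terms such as $\beta(t/n)$, $g(z_t)$ and $e_t$ in (1.1) are absorbed in the tight error. To measure relations that hold only part of the time, put

$$Q_\ell(K)=\sup_{F}P\big(|y_\ell-F(x_\ell)|\le K\big),$$

where the supremum is over all rules. This is the best success probability of a forecaster who knows the whole past and is told the future value of the regressor.

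## 3 Main results

We first treat weakly dependent differences, then stationary differences, and finally models fitted in sample.

### 3.1 Weakly dependent differences

**Theorem 3.1.** *Suppose that Assumption A holds. The following are equivalent.*

*(a) The series $y$ is predictively cointegrated with $x$, and Assumption C holds.*

*(b) There are nonrandom $\theta\in\mathbb R^d$ and $\beta_t\in\mathbb R$ such that $\{y_t-\beta_t-\theta^\intercal x_t\}$ is tight.*

The theorem rules out nonlinearity in $x_t$, time variation of the slope and interaction between time and $x_t$, all up to terms bounded in probability. The trend $\beta_t$ need not be linear. The conclusion is much finer than a comparison of stochastic orders, as the application to (1.1) shows.

**Corollary 3.1.** *Let $y_{nt}=\beta(t/n)+g(z_{nt})+m(x_t)+e_{nt}$, $0\le t\le n$, where $m$ is measurable, $\beta$ is bounded and $\{g(z_{nt})+e_{nt}\}$ is tight. Suppose that $(x_t,y_{nt})$ satisfies Assumptions A and C uniformly in $n$, for a filtration not depending on $n$. Then $m(x_t)=b_t+\theta^\intercal x_t+O_P(1)$ for nonrandom $b_t$ and $\theta$.*

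For instance, $m(a)=\theta a+\theta_1|a|^\gamma$ with $\theta_1\ne0$ is excluded for every $\gamma>0$, however small. The linear-plus-integrable specification of [4] is of the permitted form. So is $m(a)=\log(1+|a|)$, which acts as the deterministic trend $b_t=\frac12\log t$.

### 3.2 Stationary differences

Let $\mathbb G=\mathbb Z\times\mathbb R^d$, with elements $w=(t,a)$, and put $w_t=(t,x_t)$. Let $\mathcal C$ be the space of continuous functions $N$ on $\mathbb G$ with $N(0)=0$, under locally uniform convergence. Define $\tau_wN=N(w+\cdot)-N(w)$.

A continuous random field $M$ has *stationary ergodic increments* if the law of $M-M(0)$ is invariant and ergodic under the maps $\tau_w$.

**Theorem 3.2.** *Suppose that Assumptions A and B hold. Then $Q_\ell(K)$ decreases in $\ell$ to a limit $Q(K)$, and exactly one of the following occurs.*

*(a) $Q(K)=0$ for every $K$.*

*(b) $Q(K)\to1$ as $K\to\infty$, and*

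$$y_t=M(t,x_t)+u_t,\qquad u_t=u_0\circ T^t. \tag{3.1}$$

*Here $M$ is a continuous $\mathcal F_0$-measurable field with stationary ergodic increments, and almost surely*

$$(M\circ T^s)(w)=M(w+w_s)-y_s\quad\text{for all }w\in\mathbb G,\ s\ge0. \tag{3.2}$$

*Any two continuous $\mathcal F_0$-measurable fields satisfying (3.2) differ by a strictly stationary field.*

Equation (3.2) says that observers at different dates see the same surface, each from his own origin. As $M$ is $\mathcal F_0$-measurable, the surface is known arbitrarily far in advance.

A rule that succeeds with probability one per cent at all long horizons is enough for (b). The theorem therefore also covers relations with finitely many regimes or branches, since one branch must succeed with nonvanishing probability.

The next result says when the relation can be taken linear.

**Theorem 3.3.** *Suppose that Assumptions A and B hold. The following are equivalent.*

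*(i) The series $y$ is linearly cointegrated with $x$.*

*(ii) There are nonrandom measurable functions $f_t$ and a constant $K$ such that*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP\big(|y_t-f_t(x_t)|\le K\big)>0 .$$

*(iii) $Q(K)>0$ for some $K$, and Assumption C holds.*

*Under Assumption B\* they are also equivalent to*

*(iv) $Q(K)>0$ for some $K$.*

Cointegration that is not linear thus requires a random function. Given the function, the model is an ordinary nonparametric regression. The differences are stationary only when the function is regarded as part of the realization.

### 3.3 Extension to fitted models

A function fitted to the sample $1,\dots,n$ is not a rule, and it may involve $z_t$. Let $Q^z_\ell(K)$ be defined as $Q_\ell(K)$, with $F(z_\ell,x_\ell)$ in place of $F(x_\ell)$. For a finite class $\mathcal H$ of nonrandom measurable functions, put

$$\Pi_n(\mathcal H,K)=\max_{f\in\mathcal H}\frac1n\sum_{t=1}^n 1\{|y_t-f(t,z_t,x_t)|\le K\}.$$

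**Theorem 3.4.** *Suppose that Assumption B holds and that $z_t=z_0\circ T^t$ is adapted. For $1\le\ell\le n$,*

$$\mathbb E\,\Pi_n(\mathcal H,K)\le Q^z_\ell(K)+\frac{\ell}{n}+\sqrt{\frac{2\ell\log|\mathcal H|}{n}} . \tag{3.3}$$

*Suppose further that $Q(K)=0$ for all $K$, and that either $z_t$ is absent or Assumption D holds. Then $\Pi_n(\mathcal H_n,K)\to_P0$ for every $K$ whenever $\log|\mathcal H_n|=o(n)$.*

**Corollary 3.2.** *Suppose that either Assumptions A, B and C hold or Assumption B\* holds, and that either $z_t$ is absent or Assumption D holds. Let $\widehat f$ be a linear combination of $k_n$ nonrandom functions of $(t,z,x)$, with $k_n\log n=o(n)$ and data-dependent coefficients. Assume that, with probability tending to one, the coefficients and the sample values of these functions are bounded by a fixed power of $n$. If $y$ is not linearly cointegrated with $x$, then for every $K$*

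$$\frac1n\sum_{t=1}^n1\{|y_t-\widehat f(t,z_t,x_t)|\le K\}\to_P0 .$$

In particular, the residual mean square diverges in probability. Under these assumptions a series estimator, additive or not, cannot find a long-run relation where no linear one exists.

## 4 Examples

We first give a converse to Theorem 3.2.

**Proposition 4.1.** *Let $N\in\mathcal C$ have stationary ergodic increments. Let $\epsilon_t\sim\mathcal N(0,I_d)$ and $e_t\sim\mathcal N(0,1)$, $t\in\mathbb Z$, be mutually independent and independent of $N$. Put*

$$\Delta x_t=\epsilon_t,\qquad y_t=N(t,x_t)+e_t-e_0,\qquad \mathcal F_t=\sigma(N,\epsilon_s,e_s:s\le t).$$

*Then Assumptions A and B hold, and (3.1)–(3.2) hold with $M=N-e_0$. If $d=1$ and $N$ does not depend on $t$, then $\mathcal F_0$ is generated by the observable differences $\Delta X_s$, $s\le0$.*

**Example 1** (nonlinear cointegration between I(1) series). Take $d=1$ and $N(t,a)=\theta a+W_H(a)$. Here $\theta\ne0$ and $W_H$ is a two-sided fractional Brownian motion with index $H\in(0,1)$.

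The differences are stationary and ergodic and have all moments. By self-similarity, $\max_{t\le n}|W_H(x_t)|=O_P(n^{H/2})$. Hence $n^{-1/2}X_{[nr]}$ converges weakly to $(W(r),\theta W(r))$ for a Brownian motion $W$, and both series are I(1) in the usual sense.

The relation can be learned from the observed past and has an i.i.d. error. Given $x_t$, however, $y_t$ is normal with variance $|x_t|^{2H}+2$. So $P(|y_t-f_t(x_t)|\le K)\to0$ for all nonrandom $f_t$, and there is no linear cointegration. Assumption C therefore cannot be dropped from Theorem 3.1(a) or Theorem 3.3(iii).

The variance of $y_t-\theta x_t$ grows like $t^H$. A linear analysis would suggest fractional cointegration with residual memory parameter $(1+H)/2$. The nonparametric regression removes this memory entirely.

**Example 2** (A.2 cannot be dropped). Let $a_t,b_t$ be independent simple random walks, $x_t=a_t+\sqrt2\,b_t$ and $y_t=b_t$. The differences are i.i.d., and $y_t$ is an exact measurable function of $x_t$. Yet $y_t-\theta x_t$ is a nondegenerate random walk for every $\theta$.

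**Example 3** (the order $o(n)$ is sharp). Suppose $|\Delta y_t|\le1$. Consider the step functions of $t$ that start at zero and make integer jumps of size at most $\ell+1$ at multiples of $\ell$. One of them is within $\ell+1$ of $y_t$ for all $t\le n$. The logarithm of their number is at most $(n/\ell)\log(2\ell+3)$, which is below any given positive multiple of $n$ when $\ell$ is large.

## 5 Pairs trading

Consider a trader who uses the data up to date 0 to choose lower and upper bands $F_t^-$ and $F_t^+$. These are arbitrary rules. At date $t$ the trader holds the position

$$\pi_t=1\{y_t<F_t^-(x_t)\}-1\{y_t>F_t^+(x_t)\}$$

in the spread. Let $r_{t+1}=r_1\circ T^t$ be the one-period gain from a unit position, with $\mathbb E|r_1|<\infty$.

Under Assumption B\* and without linear cointegration, Theorem 3.3 shows that bands of bounded width contain $y_t$ with probability tending to zero. With linear cointegration we have the following.

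**Proposition 5.1.** *Suppose that Assumption B\* and (2.2) hold. Then*

$$\lim_{t\to\infty}\sup_{F_t^-,F_t^+}\mathbb E[\pi_tr_{t+1}]=\sup_{b^-,b^+\in\mathbb R}\mathbb E\big[(1\{u_0<b^-\}-1\{u_0>b^+\})\,r_1\big].$$

The right side is the gain from the best constant bands around the linear relation. For such strategies, nonlinearity in time or in the price level has no long-run value under B\*. A lasting advantage must come from other information, such as a stationary covariate, or from a failure of B\*. The proposition makes no claim about finite trading periods.

## 6 Conclusion and Extension

For regressors obeying a conditional local limit theorem, we have described the long-run relations available to an integrated response. With tight and weakly dependent differences they consist of a time trend and a linear term, up to an error bounded in probability. With stationary ergodic differences they are given by predetermined fields with stationary increments. Such fields need not be linear, and they can resemble fractional cointegration.

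The results leave room for bounded nonlinear terms, such as the integrable function in [4], and for models whose differences satisfy neither B nor C. Regressors with long memory or stable limits are not covered by A.2. It would be useful to treat them, and to construct a test that separates Example 1 from linear fractional cointegration.

## A Lemmas

Write $\nu_k=\mathcal N(0,kI_d)$. For fixed $b\in\mathbb R^d$ and $j\in\mathbb Z$, Pinsker's inequality gives

$$\|\mathcal N(b,kI_d)-\nu_k\|\le\|b\|/\sqrt k,\qquad \|\mathcal N(b,(k-j)I_d)-\nu_k\|\to0\quad(k\to\infty). \tag{A.1}$$

**Lemma A.1.** *The process (2.1) satisfies A.2 with $\Sigma=\Psi\Psi^\intercal$, where $\Psi=\sum_j\Psi_j$. Moreover, let $A_j=\sum_{i\le j}\Psi_i$ and $S_{p,k}=\sum_{j=p}^{k-1}A_j\epsilon_{k-j}$. For fixed $p\ge0$, $\|\mathcal L(S_{p,k})-\mathcal N(0,k\Sigma)\|\to0$.*

*Proof.* The decay of $\varphi$ implies $|\varphi(v)|<1$ for $v\neq0$. Together with the decay and the expansion at zero, this gives $|\varphi(v)|\le(1+\|v\|^2)^{-b}$ for all $v$ and some $b>0$.

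Since $A_j\to\Psi$, which has rank $d$, the characteristic function of $k^{-1/2}S_{p,k}$ at $\xi$ is bounded for large $k$ by $(1+c\|\xi\|^2/k)^{-bk/2}$, with $c>0$. This bound decreases in $k$ and is eventually integrable. The Lindeberg theorem, Fourier inversion and Scheffé's lemma prove the second assertion.

Next, write

$$x_{s+k}-x_s-k\mu=\sum_{j<k}A_j\epsilon_{s+k-j}+R_{s,k}.$$

The sum is independent of $\mathcal F_s$ and distributed as $S_{0,k}$. The remainder is $\mathcal F_s$-measurable, with $\mathbb E\|R_{s,k}\|\le C\sum_jj\|\Psi_j\|$. Now apply (A.1). □

**Lemma A.2.** *(1) Assumption C is unaffected by adding a tight adapted process or a nonrandom sequence to $X_t$. It holds if $X_t-X_s$ is independent of $\mathcal F_s$ for all $s<t$.*

*(2) It holds under A.1 if $\alpha(k)\to0$, where $\alpha(k)$ is the supremum over $s$ of the strong mixing coefficient between $\mathcal F_s$ and $\sigma(\Delta X_t:t>s+k)$.*

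*Proof.* Adding a tight process $V_t$ changes the expectation in Assumption C by at most $2\mathbb E|e^{i\kappa^\intercal(V_t-V_s)}-1|$. This tends to zero with $\kappa$, uniformly in $s,t$. The rest of (1) is immediate.

For (2), fix $k$ and replace $X_t-X_s$ by $X_t-X_{\min(s+k,t)}$. The change is tight, so it is negligible as before. The covariance inequality for bounded variables, applied to real and imaginary parts, gives $\limsup_{\varepsilon\to0}\rho(\varepsilon)\le8\alpha(k)$. □

**Lemma A.3.** *Under Assumption B\*, for every integrable function $v$ of $\{\zeta_t\}$,*

$$\mathbb E\big|\mathbb E[v\circ T^\ell\mid\mathcal F_0,x_\ell]-\mathbb Ev\big|\to0 .$$

*Proof.* By $L^1$ approximation, assume that $v$ is a bounded function of $\zeta_{1-p},\dots,\zeta_p$ with mean zero. Write $x_\ell=R+S_{p,\ell}+U$, where $R$ is $\mathcal F_0$-measurable and $U=\sum_{j<p}A_j\epsilon_{\ell-j}$. Then $\mathcal F_0$, $S_{p,\ell}$ and $(U,v\circ T^\ell)$ are independent, and the law of $U$ does not depend on $\ell$.

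By Lemma A.1 and (A.1), uniformly over rules with $|h|\le1$,

$$\mathbb E[h(x_\ell)\,v\circ T^\ell]=\mathbb E[h(R+S_{p,\ell})\,v\circ T^\ell]+o(1)=o(1).$$

Take $h(x_\ell)$ to be the sign of the conditional expectation. □

**Lemma A.4.** *(1) (Hyers [12]) If $b$ is a real function on a commutative semigroup and $b(w+w')-b(w)-b(w')$ is bounded, then $b$ is within bounded distance of an additive function.*

*(2) (Schmidt [19]; Moore and Schmidt [17]) Let $T$ be as in Assumption B and $R_t=\sum_{s=1}^tv\circ T^s$. If $\{R_t-b_t\}$ is tight for some constants $b_t$, then $R_t=ct+u\circ T^t-u$ for a constant $c$ and a measurable $u$.*

*Proof.* In (1) the additive function is $\lim_j2^{-j}b(2^jw)$. For (2), Schmidt's theorem is the case $b_t=0$, with $c=0$. In general, the identity $R_{s+t}=R_s+R_t\circ T^s$ and tightness show that $b_{s+t}-b_s-b_t$ is bounded. By (1), $b_t=ct+O(1)$, and Schmidt's theorem applies to $v-c$. □

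## B Proof of the main results

Replacing $x_t$ by $\Sigma^{-1/2}(x_t-\mu t)$ changes neither the assumptions nor the conclusions of Theorems 3.1–3.3. In their proofs we therefore take $\mu=0$ and $\Sigma=I_d$. For an $\mathcal F_s$-measurable random function $h$ with $|h|\le1$, Condition A.2 gives

$$\mathbb E\Big|\mathbb E[h(x_{s+k}-x_s)\mid\mathcal F_s]-\int h\,d\nu_k\Big|\le\delta(k). \tag{B.1}$$

**Proof of Theorem 3.1.** Suppose (b) holds. Predictive cointegration is clear. By Lemma A.2(1) it suffices to verify Assumption C for $x_t$ alone. For $t-s\ge k_0$, (B.1) bounds the relevant expectation by $2\sup_{k\ge k_0}\delta(k)$. For $t-s<k_0$ it tends to zero with $\kappa$, uniformly, by A.1. This proves (a).

Now suppose (a) holds. Put

$$Z_t(\xi,\lambda)=e^{i\xi^\intercal x_t+i\lambda y_t},\qquad \phi_{s,t}(\xi,\lambda)=\mathbb E\big[Z_t\overline{Z_s}\big].$$

*Step 1. For each $\varepsilon>0$ there are $k_0$ and $\lambda_0>0$ such that $t-s\ge k_0$, $|\lambda|\le\lambda_0$ and $|\phi_{s,t}(\xi,\lambda)|\ge1/2$ imply $\|\xi\|\le\varepsilon$.*

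Conditioning on $\mathcal F_{t-k_0}$ and using (B.1),

$$|\phi_{s,t}(\xi,\lambda)|\le e^{-k_0\|\xi\|^2/2}+\delta(k_0)+\mathbb E\big|e^{i\lambda(y_t-y_{t-k_0})}-1\big| .$$

Choose $k_0$ with $e^{-k_0\varepsilon^2/2}+\delta(k_0)<1/4$. By A.1, choose $\lambda_0$ so that the last term is below $1/4$ for all $t$.

*Step 2. As $\lambda\to0$, $\inf_{s<t}\sup_\xi|\phi_{s,t}(\xi,\lambda)|\to1$.*

Suppose not. Then there are $\eta\in(0,1/2)$ and a sequence $\lambda\to0$ such that, for each of its terms, some interval $[s,t]$ satisfies

$$\sup_\xi|\phi_{s,t}(\xi,\lambda)|\le1-\eta . \tag{B.2}$$

For each term choose such an interval with the smallest length $k=t-s$. All limits in this step are along this sequence or a subsequence, and $\approx$ means that the difference tends to zero in $L^1$. Taking $\xi=0$ in (B.2) and using A.1 shows that $k\to\infty$.

Let $t'=t+k-1$. By minimality $[t,t']$ does not satisfy (B.2). Hence there is $\xi$ such that $c:=\phi_{t,t'}(\xi,\lambda)$ has $|c|\ge1/2$. By Step 1, $\xi\to0$. Write $Z_r=Z_r(\xi,\lambda)$, and define the $\mathcal F_0$-measurable function

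$$h(a)=\exp\{i\xi^\intercal a+i\lambda F_{t'}(a)\}.$$

Using in turn Assumption C, the tightness of $y_{t'}-F_{t'}(x_{t'})$, and (B.1), we get

$$cZ_t\approx\mathbb E[Z_{t'}\mid\mathcal F_t]\approx\mathbb E[h(x_{t'})\mid\mathcal F_t]\approx\int h(x_t+a)\,\nu_{k-1}(da).$$

Put $B=(x_t-x_s)/\sqrt k$. Then

$$Z_t\overline{Z_s}\approx\Gamma(B),\qquad \Gamma(b):=c^{-1}\overline{Z_s}\int h(x_s+\sqrt k\,b+a)\,\nu_{k-1}(da). \tag{B.3}$$

The random function $\Gamma$ is $\mathcal F_s$-measurable. By (A.1) it lies in the set $\mathcal K$ of complex functions bounded by 2 with Lipschitz constant at most 3. This set is convex and compact in $L^2(\nu_1)$. Passing to a subsequence, $\mathbb E\Gamma\to\gamma$ in $L^2(\nu_1)$ for some nonrandom $\gamma\in\mathcal K$.

For fixed $v\in\mathbb R^d$, (B.1), (B.3) and Assumption C give

$$\int e^{iv^\intercal b}\Gamma(b)\,\nu_1(db)\approx\mathbb E\big[e^{iv^\intercal B}Z_t\overline{Z_s}\mid\mathcal F_s\big]\approx\phi_{s,t}(\xi+v/\sqrt k,\lambda).$$

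The right side is nonrandom. Therefore the inner product of $\Gamma-\mathbb E\Gamma$ with each exponential tends to zero in probability.

The exponentials span a dense subspace of $L^2(\nu_1)$. So the projections on a suitable sequence of finite spans converge to the identity, uniformly on the compact set $\mathcal K-\mathcal K$. It follows that $\|\Gamma-\gamma\|_{L^2(\nu_1)}\to_P0$. By (B.1) and (B.3),

$$Z_t\overline{Z_s}\approx\gamma(B). \tag{B.4}$$

Now split the interval at $r=s+[k/2]$. Put

$$B_1=(x_r-x_s)/\sqrt k,\quad B_2=B-B_1,\quad U_1=Z_r\overline{Z_s},\quad U_2=Z_t\overline{Z_r}.$$

Along a subsequence, $(B_1,U_1,B_2,U_2)$ converges in law to some $(B_1^*,U_1^*,B_2^*,U_2^*)$. By A.2 each $B_j^*$ is $\mathcal N(0,I_d/2)$.

For $v\in\mathbb R^d$ and $p\in\mathbb Z$, Assumption C applies to $e^{iv^\intercal B_2}U_2^p$, with $\kappa=(p\xi+v/\sqrt k,p\lambda)\to0$. Hence $(B_1^*,U_1^*)$ and $(B_2^*,U_2^*)$ are independent. By (B.4), $U_1^*U_2^*=\gamma(B_1^*+B_2^*)$ almost surely. In particular $|\gamma|\equiv1$.

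Conditioning on $(B_1^*,B_2^*)$ gives $\gamma(b_1+b_2)=h_1(b_1)h_2(b_2)$ almost everywhere, where $h_j(b)=\mathbb E[U_j^*\mid B_j^*=b]$. Consequently

$$\gamma(b_1+b_2)\gamma(b_1'+b_2')=\gamma(b_1+b_2')\gamma(b_1'+b_2)$$

almost everywhere, and by continuity everywhere. Setting $b_1'=b_2'=0$ shows that $\gamma/\gamma(0)$ is a continuous character. Thus $\gamma(b)=\gamma(0)e^{iv^\intercal b}$ for some $v$. By (B.4), $|\phi_{s,t}(\xi-v/\sqrt k,\lambda)|\to1$, which contradicts (B.2).

*Step 3. There is a function $\xi(\lambda)$ such that, as $\lambda\to0$,*

$$\xi(\lambda)\to0,\qquad \inf_{s\ge1}|\phi_{0,s}(\xi(\lambda),\lambda)|\to1. \tag{B.5}$$

By Step 2 choose $\xi_t(\lambda)$ with $\inf_t|\phi_{0,t}(\xi_t(\lambda),\lambda)|\to1$ as $\lambda\to0$. By Step 1, $\limsup_t\|\xi_t(\lambda)\|$ is finite for small $\lambda$ and tends to zero with $\lambda$. Let $\xi(\lambda)$ be a limit point of $\xi_t(\lambda)$ as $t\to\infty$, and put $\xi(0)=0$.

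For $0<s<t$, conditioning on $\mathcal F_s$ gives $|\phi_{0,t}(\kappa)-\phi_{0,s}(\kappa)\phi_{s,t}(\kappa)|\le\rho(\|\kappa\|)$. Hence

$$|\phi_{0,s}(\kappa)|\ge|\phi_{0,t}(\kappa)|-\rho(\|\kappa\|).$$

Take $\kappa=(\xi_t(\lambda),\lambda)$ and let $t\to\infty$ along the chosen subsequence. This proves (B.5).

*Step 4. Linearity.* Let $X'$ be an independent copy of $X$, and put

$$q(\kappa)=\sup_t\big\|e^{i\kappa^\intercal(X_t-X_t')}-1\big\|_{L^2}=\sup_t\sqrt{2-2|\phi_{0,t}(\kappa)|^2}.$$

The function $q$ is even and subadditive. By A.2, $q(\xi,0)=\sqrt2$ for $\xi\ne0$. By (B.5), $q(\xi(\lambda),\lambda)\to0$. For small $\lambda,\lambda'$ we therefore have

$$q\big(\xi(\lambda+\lambda')-\xi(\lambda)-\xi(\lambda'),0\big)<\sqrt2,$$

and so $\xi(\lambda+\lambda')=\xi(\lambda)+\xi(\lambda')$. Since $\xi$ is continuous at zero, $\xi(\lambda)=-\lambda\theta$ near zero for some $\theta$.

Let $R_t=y_t-\theta^\intercal x_t$, with independent copy $R_t'$. By (B.5) the characteristic functions of $R_t-R_t'$ are equicontinuous at zero, so this family is tight. If $\beta_t$ is a median of $R_t$, the symmetrization inequality gives

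$$P(|R_t-\beta_t|\ge K)\le2P(|R_t-R_t'|\ge K).$$

This proves (b). □

**Proof of Corollary 3.1.** The family $\{y_{nt}-m(x_t)\}$ is tight. Given $s<t$, take any $n\ge t$ and use the bound in the proof of Lemma A.2(1). It follows that $(x_t,m(x_t)-m(0))$ satisfies Assumptions A and C. Apply Theorem 3.1 with $F_t=m-m(0)$. □

**Proof of Theorem 3.2.** For a rule $F$ and $\ell\ge0$, define

$$F^{(\ell)}(a)=[F(x_\ell+a)-y_\ell]\circ T^{-\ell}.$$

This is again a rule, and

$$y_t-F^{(\ell)}(x_t)=[y_{\ell+t}-F(x_{\ell+t})]\circ T^{-\ell}. \tag{B.6}$$

Hence $Q_t(K)\ge Q_{\ell+t}(K)$.

Suppose (a) fails. Then there are $K$, $\eta>0$ and rules $F_t$ with $P(|y_t-F_t(x_t)|\le K)\ge\eta$ for all $t\ge1$. Put $F_t=0$ for $t\le0$.

*Step 1. An invariant average of the rules.* Give $\Omega\times\mathbb G\times\mathbb R$ the product of $P$ with counting and Lebesgue measures. Define an operator $S$ on its $L^\infty$ space by

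$$(Sh)(T\omega;w,r)=h\big(\omega;w+w_1(\omega),r+y_1(\omega)\big).$$

It is composition with a measure-preserving bijection, so it is weak-star continuous.

Let $\mathcal D$ be the set of $\mathcal F_0\otimes\mathcal B$-measurable $h$ with $0\le h\le1$ and $\int h\,dr\le2$ almost everywhere. This set is convex and weak-star compact, and $S\mathcal D\subset\mathcal D$. It contains

$$h_0(\omega;t,a,r)=1\{|r-F_t(\omega,a)|\le1\}.$$

Let $h\in\mathcal D$ be a cluster point of the averages $n^{-1}\sum_{\ell<n}S^\ell h_0$. Applying $S$ changes the $n$th average by at most $1/n$, so $Sh=h$.

*Step 2. The average is not zero.* Fix $t\geq1$ with $\delta(t)\le\eta/4$, and $K'$ with $P(|y_t|>K')\le\eta/4$. We have

$$S^\ell h_0(\cdot\,;t,a,r)=1\{|r-F^{(\ell)}_{\ell+t}(a)|\le1\}.$$

By (B.6), $P(|F^{(\ell)}_{\ell+t}(x_t)|\le K+K')\ge3\eta/4$. By (B.1), $\mathbb E\,\nu_t\{a:|F^{(\ell)}_{\ell+t}(a)|\le K+K'\}\ge\eta/2$. Thus for every $\ell$

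$$\mathbb E\iint S^\ell h_0(\cdot\,;t,a,r)\,1\{|r|\le K+K'+1\}\,dr\,\nu_t(da)\ge\eta .$$

The left side is a weak-star continuous linear functional, so the inequality passes to $h$. The event that $h(\omega;\cdot)$ is not almost everywhere zero therefore has positive probability. It is invariant because $Sh=h$, so it has probability one.

*Step 3. The field.* Let $\chi(t,a)=e^{-|t|-\|a\|}$ and

$$J(\omega;w,b)=\iint\chi(w'-w)\arctan(b-r)\,h(\omega;w',r)\,dr\,dw'.$$

Almost surely $J$ is finite and continuous in $(w,b)$. It is strictly increasing in $b$ and takes both signs. Let $M(w)$ be its unique zero in $b$. Then $M$ is continuous and $\mathcal F_0$-measurable.

From $Sh=h$ we obtain $J(T\omega;w,b)=J(\omega;w+w_1,b+y_1)$. This gives (3.2) for $s=1$, and iteration gives it for all $s$. Taking $w=0$ gives (3.1) with $u_0=-M(0)$. Since $M(\ell,\cdot)$ is a rule, $Q(K)\ge P(|u_0|\le K)\to1$.

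*Step 4. Stationary increments.* Let $N=M-M(0)$. By (3.2), $N\circ T^k=\tau_{w_k}N$. For measurable $\Phi$ on $\mathcal C$ with $|\Phi|\le1$, stationarity and (B.1) give, as $k\to\infty$,

$$\mathbb E\Phi(N)=\int\mathbb E\Phi(\tau_{(k,a)}N)\,\nu_k(da)+o(1).$$

Apply the same identity to $\Phi\circ\tau_{(j,b)}$, with $k-j$ in place of $k$:

$$\mathbb E\Phi(\tau_{(j,b)}N)=\int\mathbb E\Phi(\tau_{(k,a+b)}N)\,\nu_{k-j}(da)+o(1).$$

By (A.1) the two integrals differ by $o(1)$. Hence the law of $N$ is invariant.

If $A\subset\mathcal C$ is invariant under all $\tau_w$, then $\{N\in A\}$ is $T$-invariant and so trivial. An almost surely invariant $A$ agrees almost surely with the invariant set $\{N:\tau_wN\in A\text{ for almost all }w\}$. This proves ergodicity.

Finally, the difference $D$ of two fields satisfying (3.2) obeys $D\circ T^k=D(\cdot+w_k)$. The same argument, with ordinary translations in place of $\tau_w$, shows that $D$ is stationary. □

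**Proof of Theorem 3.3.** Statement (i) clearly implies (ii) and (iv). It implies (iii) by Theorem 3.1.

*(iii) implies (i).* By Theorem 3.2, $y$ is predictively cointegrated with $x$. By Theorem 3.1, $y_t-\theta^\intercal x_t-\beta_t$ is tight. Apply Lemma A.4(2).

*(iv) implies (i) under B\*.* Let $N=M-M(0)$ be given by Theorem 3.2. Fix $w$ and put $v=\arctan N(w)$. Since $N\circ T^\ell=\tau_{w_\ell}N$, the variable $v\circ T^\ell$ is measurable with respect to $\mathcal F_0$ and $x_\ell$. Lemma A.3 gives $\mathbb E|v-\mathbb Ev|=0$.

Thus $N$ is nonrandom. Invariance of its law makes it additive, and it is continuous, so $N(t,a)=ct+\theta^\intercal a$. This gives (2.2), with $u_0=-M(0)$ measurable with respect to $\mathcal F_0$.

*(ii) implies (i).* Statement (ii) gives $Q(K)>0$, so $y_t=N(t,x_t)+u_t-u_0$ by Theorem 3.2.

Let $\varpi_n$ be the law on $\mathbb G$ under which $t$ is uniform on $\{1,\dots,n\}$ and, given $t$, $a$ has law $\nu_t$. By (A.1), any fixed translation changes $\varpi_n$ by $o(1)$ in total variation. Enlarging $K$ to absorb $u_t-u_0$, and using (B.1),

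$$\limsup_n\int P\big(|N(t,a)-f_t(a)|\le K\big)\,d\varpi_n>0 .$$

Let $N'$ be an independent copy of $N$, and put $D=N-N'$. Jensen's inequality gives

$$\limsup_n\int P(|D(w)|\le2K)\,\varpi_n(dw)>0. \tag{B.7}$$

Give $\mathcal C^2\times\mathbb R$ the product of the law of $(N,N')$ with Lebesgue measure. On its $L^2$ space define a unitary representation of $\mathbb G^2$ by

$$(V_{w,w'}h)(N,N',r)=h\big(\tau_wN,\ \tau_{w'}N',\ r+N(w)-N'(w')\big).$$

For $h_0=1\{|r|\le2K+1\}$ we have $\langle V_{w,w}h_0,h_0\rangle\ge P(|D(w)|\le2K)$. By (B.7) the vectors $\int V_{w,w}h_0\,\varpi_n(dw)$ have a nonzero weak limit point. It is nonnegative. It is fixed by every $V_{w,w}$, because $\varpi_n$ is asymptotically invariant.

Among nonnegative vectors fixed by every $V_{w,w}$, choose $h$ to maximize the probability of

$$A=\{(N,N'):h(N,N',\cdot)\ne0\text{ in }L^2(\mathbb R)\}.$$

A maximizer is obtained by summing a maximizing sequence with small positive weights. Since the operators commute, $h+V_{w,w'}h$ is another such vector. By maximality, $A$ is almost surely invariant under every $\tau_w\times\tau_{w'}$. This action of $\mathbb G^2$ is ergodic, so $A$ has probability one.

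Let $v(N,N')$ be the smallest median of the density proportional to $h(N,N',\cdot)^2$. The identity $V_{w,w}h=h$ gives

$$D(w)=v(\tau_wN,\tau_wN')-v(N,N')\quad\text{almost surely}.$$

Hence $\{D(w)\}$ is tight. By symmetrization $\{N(w)-b(w)\}$ is tight, where $b(w)$ is a median of $N(w)$.

Now $N(w+w')=N(w)+(\tau_wN)(w')$, and $\tau_wN$ has the law of $N$. So $b(w+w')-b(w)-b(w')$ is bounded. By Lemma A.4(1), $b$ is within bounded distance of an additive function. That function is locally bounded, because $N$ is continuous, and so has the form $ct+\theta^\intercal a$.

Thus $\{N(t,a)-ct-\theta^\intercal a\}$ is tight over $\mathbb G$. By (B.1), $\{y_t-ct-\theta^\intercal x_t\}$ is tight. Lemma A.4(2) completes the proof. □

**Proof of Theorem 3.4.** Let $q$ be the essential supremum of $P(|y_\ell-F(z_\ell,x_\ell)|\le K\mid\mathcal F_0)$ over all rules $F(z,a)$. Rules can be pasted together along events in $\mathcal F_0$. The family is therefore directed upwards, and $\mathbb Eq=Q^z_\ell(K)$.

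For $f\in\mathcal H$, put $I_t=1\{|y_t-f(t,z_t,x_t)|\le K\}$. The shift used in (B.6) gives $\mathbb E[I_t\mid\mathcal F_{t-\ell}]\le q\circ T^{t-\ell}$ for $t\ge\ell$.

Split $\sum_{t=\ell}^n(I_t-\mathbb E[I_t\mid\mathcal F_{t-\ell}])$ according to the residue of $t$ modulo $\ell$. Each part is a martingale with at most $n/\ell$ increments, all bounded by 1. By the Azuma–Hoeffding exponential bound, its maximum over $\mathcal H$ has expectation at most $\sqrt{2(n/\ell)\log|\mathcal H|}$. Adding the $\ell$ parts and the terms with $t<\ell$ gives (3.3).

Under Assumption D we may take the dominating measure to be a probability $\varpi$. Let $L$ be the conditional density, and put $\varepsilon(C)=\mathbb E\int L\,1\{L>C\}\,d\varpi$. Then $\varepsilon(C)\to0$ as $C\to\infty$. For $\ell>p$, conditioning on $\mathcal F_{\ell-p}$ gives

$$\begin{aligned}P(|y_\ell-F(z_\ell,x_\ell)|\le K)&\le\varepsilon(C)+C\int P\big(|y_{\ell-p}+r-F(z,x_{\ell-p}+a)|\le K\big)\,\varpi(dz,da,dr)\\&\le\varepsilon(C)+C\,Q_{\ell-p}(K).\end{aligned}$$

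Thus $Q(K)=0$ implies $Q^z_\ell(K)\to0$. In (3.3) let $n\to\infty$ and then $\ell\to\infty$. □

**Proof of Corollary 3.2.** By Theorem 3.3, $Q(K)=0$ for all $K$. Let $n^C$, $C>0$, be the assumed bound. Round the coefficients to multiples of $n^{-C-1}$. For large $n$ this changes each fitted value by at most 1. The rounded function lies in a nonrandom class with $\log|\mathcal H_n|=O(k_n\log n)=o(n)$. Apply Theorem 3.4 with $K+1$ in place of $K$. □

**Proof of Proposition 4.1.** Let $T$ shift the sequence $(\epsilon_t,e_t)$ and send $N$ to $\tau_{(1,\epsilon_1)}N$. This map is invertible and measure preserving. The identities in Assumption B, and (3.1)–(3.2), follow by substitution. Assumption A holds with $\delta(k)=0$.

To prove ergodicity, let $v$ be bounded and invariant. Approximate it in $L^1$ by functions of $N$ and finitely many coordinates, and shift these far forwards or far backwards. This shows that $v$ is measurable with respect to both $\sigma(N,\epsilon_s,e_s:s\ge1)$ and $\sigma(N,\epsilon_s,e_s:s\le0)$. These are independent given $N$, so $v=v(N)$.

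The set of $w$ with $v(\tau_wN)=v(N)$ almost surely is a group. It contains $(1,a)$ for almost every $a$, so it is all of $\mathbb G$. Hence $v$ is constant.

Now let $d=1$ and $N(t,a)=m(a)$. The past differences determine $x_s$ and $y_s=m(x_s)+e_s-e_0$ for all $s\le0$. The backward walk visits every open interval infinitely often. Take the upper limit of the averages of $y_s$ over its visits to $(a-1/j,a+1/j)$, and let $j\to\infty$. By the strong law and continuity, this recovers $m(a)-e_0$ for every rational $a$. Since $m(0)=0$, it recovers $e_0$, then $m$, and then all $e_s$ with $s\le0$. □

**Proof of Proposition 5.1.** By ergodicity, $u_0$ in (2.2) is unique up to a constant. By the proof of Theorem 3.3 it is $\mathcal F_0$-measurable. The rules $F_t^\pm(a)=ct+\theta^\intercal a-u_0+b^\pm$ show that, for every $t$, the supremum on the left is at least the right side.

For the converse, write $\{y_t<F_t^-(x_t)\}=\{u_t<b_t\}$, where $b_t$ is measurable with respect to $\mathcal F_0$ and $x_t$. Fix $\varepsilon>0$. Partition $\mathbb R$ into finitely many sets $I_j$, each a point or an open interval, such that $\mathbb E[|r_1|1\{u_0\in I_j^\circ\}]\le\varepsilon$. Here $I_j^\circ$ is the interior of $I_j$.

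Choose $b^j\in I_j$ and put

$$v_j=1\{u_0<b^j\}r_1+1\{u_0\in I_j^\circ\}|r_1|.$$

On $\{b_t\in I_j\}$ we have $1\{u_t<b_t\}r_{t+1}\le v_j\circ T^t$. By Lemma A.3, uniformly in the rule,

$$\mathbb E[1\{u_t<b_t\}r_{t+1}]\le\max_j\mathbb Ev_j+o(1)\le\sup_b\mathbb E[1\{u_0<b\}r_1]+\varepsilon+o(1).$$

The upper band is treated in the same way, with $-u$ and $-r$ in place of $u$ and $r$. □

## References

[1] Aizenman, M., Goldstein, S., and Lebowitz, J. L. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. *Journal of Statistical Physics*, 103:601–618.

[2] Berenguer-Rico, V. and Gonzalo, J. (2014). Summability of stochastic processes: a generalization of integration for non-linear processes. *Journal of Econometrics*, 178:331–341.

[3] Corradi, V. (1995). Nonlinear transformations of integrated time series: a reconsideration. *Journal of Time Series Analysis*, 16:539–549.

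[4] Dong, C. and Linton, O. (2018). Additive nonparametric models with time variable and both stationary and nonstationary regressors. *Journal of Econometrics*, 207:212–236. Also cemmap working paper CWP59/17.

[5] Dong, C., Linton, O., and Peng, B. (2021). A weighted sieve estimator for nonparametric time series models with nonstationary variables. *Journal of Econometrics*, 222:909–932.

[6] Duffy, J. A. and Mavroeidis, S. (2024). Common trends and long-run identification in nonlinear structural VARs. arXiv:2404.05349.

[7] Duffy, J. A., Mavroeidis, S., and Wycherley, S. (2023). Cointegration with occasionally binding constraints. arXiv:2211.09604.

[8] Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. *Econometrica*, 55:251–276.

[9] Escribano, A. and Mira, S. (2002). Nonlinear error correction models. *Journal of Time Series Analysis*, 23:509–522.

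[10] Granger, C. W. J. (1995). Modelling nonlinear relationships between extended-memory variables. *Econometrica*, 63:265–279.

[11] Granger, C. W. J. and Hallman, J. (1991). Nonlinear transformations of integrated time series. *Journal of Time Series Analysis*, 12:207–224.

[12] Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27:222–224.

[13] Kakutani, S. (1951). Random ergodic theorems and Markoff processes with a stable distribution. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 247–261.

[14] Kalikow, S. A. (1982). $T,T^{-1}$ transformation is not loosely Bernoulli. *Annals of Mathematics*, 115:393–409.

[15] Karlsen, H. A., Myklebust, T., and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Annals of Statistics*, 35:252–299.

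[16] Mackey, G. W. (1966). Ergodic theory and virtual groups. *Mathematische Annalen*, 166:187–207.

[17] Moore, C. C. and Schmidt, K. (1980). Coboundaries and homomorphisms for non-singular actions and a problem of H. Helson. *Proceedings of the London Mathematical Society*, 40:443–475.

[18] Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear regressions with integrated time series. *Econometrica*, 69:117–161.

[19] Schmidt, K. (1977). *Cocycles of Ergodic Transformation Groups*. Macmillan, Delhi.

[20] Tjøstheim, D. (2020). Some notes on nonlinear cointegration: a partial review with some novel perspectives. *Econometric Reviews*, 39:655–673.

[21] Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. *Econometric Theory*, 25:710–738.
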